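# Data-Driven Conversion of a Stationary Mixing Noise Into White Gaussian Noise: A Smoothness–Memory Threshold and Recovery of the Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*—Much of the theory of optimal denoising and differentiation is developed for white Gaussian noise. We ask when equidistant observations in a stationary noise of unknown distribution can be converted into that model. Let the signal have Sobolev smoothness $s\in(1/2,1)$, and let the $\beta$-mixing coefficients of the noise be $O(k^{-a})$. No moments, density, or symmetry are assumed. If $(2s-1)a>1$, we construct a randomized prefilter, with one tuning exponent chosen from $s$ and $a$, whose output is asymptotically indistinguishable in total variation from the centered signal in white Gaussian noise. If $(2s-1)a<1$, no prefilter can do this for all such noises while retaining a positive fraction of the sample size. The suggested prefilter attains the Fisher information rate of the noise. Under a regularity condition, this level cannot be improved even if the distribution is known. As a result, for a regular noise with $a>1$, one estimator is sharp minimax for a zero-mean periodic Sobolev signal and its derivatives under truncated integrated squared error.**

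***Index Terms*—Dependent noise, Efromovich–Pinsker estimator, Fisher information, Le Cam deficiency, learning, nonparametric estimation.**

## I. Introduction

WHITE Gaussian noise is the setting in which denoising is best understood. In practice, however, one observes

$$Y_l=f(l/n)+\epsilon_l,\qquad l=1,\ldots,n \tag{1}$$

where the errors may be dependent and far from normal, and their distribution is unknown.

Efromovich, Lakey, Pereyra, and Tymes [9] set three goals for a denoising procedure. It should tolerate non-Gaussian noise, it should learn how to be optimal for correlated errors, and it should serve many problems at once, including recovery of the derivative. For independent errors with eight moments, they showed that a multiwavelet Efromovich–Pinsker (EP) estimator matches an oracle up to a constant factor.

The strongest way to meet these goals would be to convert the data themselves into a signal in white Gaussian noise of the smallest possible intensity. Every Gaussian procedure could then be used, for every bounded loss. In particular, the coefficients in any orthonormal multiwavelet basis would have independent and identically distributed (i.i.d.) normal errors.

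Let us explain what can be gained. The EP weights use only variances, but the value of an observation is determined by its Fisher information $I_*$. Consider the Tukey noise of [9], which up to scale is standard normal with probability $p$ and normal with variance 16 otherwise. Its characteristic function is $\chi(t)=pe^{-t^2/2}+(1-p)e^{-8t^2}$. The test function $\sin(x/2)$ in (5) below gives

$$I_*\operatorname{Var}(\epsilon_0)\ge\frac{(16-15p)\chi^2(1/2)}{2(1-\chi(1))}.$$

Table I shows that the data can be worth twice as much as their variance suggests.

TABLE I
LOWER BOUNDS FOR THE GAIN IN SAMPLE SIZE UNDER TUKEY NOISE

| $p$ | 0.95 | 0.9 | 0.8 |
|---|---|---|---|
| $I_*\operatorname{Var}(\epsilon_0)$ is at least | 1.47 | 1.79 | 2.08 |

Several conversions are known. Brown and Low [3] treated i.i.d. normal errors. Grama and Nussbaum [11] proved a two-sided equivalence at the Fisher level for i.i.d. errors with a known regular density and Hölder smoothness above $1/2$. Cai and Zhou [4] allowed an unknown symmetric density and Hölder smoothness above $3/4$; their local medians generally lose information. Correlated Gaussian errors are studied in [13] and [18]. Sharp constants involving Fisher information were obtained for independent observations in [6], and learning an unknown score is classical in parametric problems [14], [19].

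The primary goal of this paper is to determine when a conversion is possible if both the distribution and the dependence of a stationary noise are unknown. For smoothness $s\in(1/2,1)$ and mixing rate $k^{-a}$, the answer changes at

$$s=\frac12+\frac1{2a}.$$

Above this threshold, a data-driven prefilter attains the Fisher information rate. Below it, every prefilter fails for some noise.

The prefilter and the results are presented in Section II. Section III studies the kernel that produces normal variables, Section IV introduces the noises that defeat all prefilters, and Section V is devoted to optimality and derivatives. The conversion is one-sided and asymptotic. Nonstationary errors, discontinuous signals, and the boundary case $(2s-1)a=1$ are not covered.

## II. Data-Driven Prefiltering

Let $\{\epsilon_l\}$ in (1) be strictly stationary. Its mixing coefficient $\beta(k)$ is the total variation distance between the joint law of $(\epsilon_l)_{l\le0}$ and $(\epsilon_l)_{l\ge k}$ and the product of their laws. We use two standard facts [17].

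- If bounded variables $U,V$ depend on parts of the noise at distance $k$, then $|\operatorname{Cov}(U,V)|\le4\beta(k)\|U\|_\infty\|V\|_\infty$.
- By Berbee's lemma, successive blocks separated by distance $k$ can be coupled with independent blocks having the same marginal laws, each block being changed with probability at most $\beta(k)$.

The noise is not assumed to be centered, so only $f^\circ=f-\int_0^1f$ is identifiable. This has no effect on derivatives. The target model is

$$dX(t)=f^\circ(t)\,dt+N^{-1/2}dW(t),\qquad 0\le t\le1 \tag{2}$$

where $W$ is a standard Brownian motion.

For $1/2<s<1$ and $Q>0$, let $\mathcal F(s,Q)$ be the class of continuous functions with

$$\int_0^1\!\!\int_0^1\frac{(f(x)-f(y))^2}{|x-y|^{1+2s}}\,dx\,dy\le Q. \tag{3}$$

Every ball of a Besov space $B^\alpha_{p,q}$ with $\alpha-(1/p-1/2)_+>s$ lies in such a class, so spatially inhomogeneous signals are included. Write $\operatorname{osc}(I)$ for the oscillation of $f$ on $I$. The Sobolev embedding, rescaled to each interval of a partition of $[0,1]$ into intervals of length $t$, gives

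$$\sum_I\operatorname{osc}^2(I)\le Ct^{2s-1}. \tag{4}$$

A *prefilter* is a sequence of randomized mappings from $(Y_1,\ldots,Y_n)$ to a number $N>0$ and a continuous process $X$. Let $\Delta_n(f)$ be the total variation distance between the laws of $(N,X)$ and $(N,X')$, where, given $N$, the process $X'$ follows (2) exactly. The prefilter *succeeds* for a given noise if, uniformly over $\mathcal F(s,Q)$, we have $\Delta_n(f)\to0$ and $P(N<cn)\to0$ for some $c>0$.

A *test function* $g$ is a bounded function of finitely many consecutive errors with a bounded continuous gradient. Denote its shift by $l$ time units by $g_l$. For summable $\beta(k)$, set

$$A(g)=E\sum_j\frac{\partial g}{\partial\epsilon_j},\qquad v(g)=\sum_{l\in\mathbb Z}\operatorname{Cov}(g_0,g_l),\qquad I_*=\sup_{g:\,A(g)\ne0}\frac{A^2(g)}{v(g)}. \tag{5}$$

We call $I_*\in(0,\infty]$ the *Fisher information rate*. It is positive because one can take $g=\arctan\epsilon_0$. For i.i.d. errors, it is the usual Fisher information for location; see Section V.

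Let us describe the prefilter. It depends only on $n$ and an exponent $\delta\in(0,1/2)$. Put $\lambda=\log n$.

**i) Partition.** Choose powers of two $K\asymp n^{1-\delta}$ and $m\asymp\exp(\lambda^{1/2})$. Set

$$L=n/K,\qquad D=K/m,\qquad w=\lfloor L/\lambda\rfloor,\qquad \ell=\lceil L^{1/2}\rceil.$$

Divide $[0,1]$ into $K$ equal *cells* and into $D$ equal *bins*, each containing $m$ cells. In every cell, select three runs of consecutive observations, each preceded by $w$ unused ones. These are a *pilot run* of length $w$, a *learning run* of length $w$, and a *main run* of length $\lfloor L\rfloor-5w$.

Cut the learning and main runs into *segments* of length $\ell+\lfloor\lambda\rfloor$, separated by gaps of length $\lceil\ell/\lambda\rceil$. If $M$ is the number of segments in a main run, then $M\ell=L(1-o(1))$.

**ii) Pilot estimate.** Add independent standard normal variables to the observations of the $k$th pilot run, take their median, and add an independent $\mathcal N(0,1/w)$ variable. Call the result $P_k$. To a dyadic interval $I$ of length $t\ge1/D$ assign the confidence interval

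$$\operatorname{median}\{P_k:\text{cell }k\subset I\}\pm2r_t,\qquad r_t=\lambda(tKw)^{-1/2}.$$

For a bin $B$, intersect the confidence intervals of the dyadic $I\supset B$, in order of increasing length of $I$, for as long as the intersection is nonempty. Let $\hat f_B$ be the midpoint of the last nonempty intersection. This is the rule of [10] applied to medians. The *residuals* in $B$ are $Y_l-\hat f_B$.

**iii) Learning.** Enumerate the real trigonometric polynomials $g(x_1,\ldots,x_d)$, $d\ge1$, with rational frequencies and coefficients. Among the first $\lfloor\lambda\rfloor$ of them, keep those for which $d$, $|g|$, $\sum_j|\partial_jg|$, and $\sum_{i,j}|\partial_i\partial_jg|$ are bounded by $\lambda$. For each such $g$ and each phase $\vartheta=2\pi j/\lceil\lambda\rceil$, $1\le j\le\lceil\lambda\rceil$, define two functions of a segment $x$:

$$U(x)=\lambda\sin\Big(\vartheta+\frac1{\lambda\sqrt\ell}\sum_{i=0}^{\ell-1}g(x_{i+1},\ldots,x_{i+d})\Big),\qquad U'(x)=\frac1{\sqrt\ell}\sum_j\partial_jU(x). \tag{6}$$

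Evaluate them at the residuals of all learning segments. Let $\hat\mu$ and $\hat v$ be the sample mean and variance of $U$, and let $\hat A$ be the sample mean of $U'$. Put $u^2=(1+5/\lambda)(\hat v+1/\lambda)$ and select the pair $(g,\vartheta)$ that maximizes $\hat A^2/u^2$. If the maximum is zero, output $N=1$ and $X=0$.

**iv) Gaussianization.** For the $k$th cell, compute

$$T_k=\frac1{u\sqrt M}\sum\big(U(x)-\hat\mu\big)$$

where the sum is over the residual segments of its main run. Let $\bar T_k$ be $T_k$ clipped to $[-\lambda^5,\lambda^5]$.

In each bin $B$, number the cells $1,\ldots,m$. Draw a Poisson variable $J$ with mean $m_0=(1-1/\lambda)m$, put $y_k=\bar T_k/\sqrt{m_0}$ for $k\le\min(J,m)$, and form

$$p_y(z)=\prod_k\Big(1-y_k\frac d{dz}\Big)\varphi(z) \tag{7}$$

where $\varphi$ is the standard normal density. Draw $Z_B$ from the density proportional to the positive part $p_y^+$. All draws are independent across bins.

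**v) Output.** Put $\gamma=\sqrt{M\ell}\,\hat A/u$ and $N=Dm_0\gamma^2$. Let $F$ be the step function equal to $\hat f_B+Z_B/(\gamma\sqrt{m_0})$ on $B$. Take an independent Brownian motion $W$, let $\bar W$ be its linear interpolation at the ends of the bins, and set

$$X(t)=\int_0^tF^\circ(x)\,dx+N^{-1/2}\big[W(t)-\bar W(t)+tW(1)\big]. \tag{8}$$

*Theorem 1:* Let $1/2<s<1$ and $(2s-1)a>1$, and choose

$$\frac1{a+1}<\delta<1-\frac1{2s}. \tag{9}$$

Then, for every stationary noise with $\beta(k)=O(k^{-a})$, every $Q$, and every $I<I_*$, the prefilter i)–v) satisfies

$$\sup_{f\in\mathcal F(s,Q)}\big[\Delta_n(f)+P(N<nI)\big]\to0.$$

The interval (9) is nonempty exactly when $(2s-1)a>1$. The next result shows that this restriction belongs to the problem itself.

*Theorem 2:* Let $1/2<s<1$, $Q>0$, $a>0$, and $(2s-1)a<1$. For every prefilter, there is a stationary noise with $\beta(k)\le k^{-a}$, whose law does not depend on $n$, for which the prefilter does not succeed.

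To discuss optimality of $I_*$, call a noise with summable $\beta(k)$ *regular* if it has the following two properties.

1. There is a square-integrable function $S_0$ of the noise sequence, the score, such that $E\,\partial g/\partial\epsilon_0=E\,S_0g$ for all test functions. Its shifts are denoted by $S_l$.
2. For each $\eta>0$, there is a test function $g$ such that $\operatorname{Var}\sum_lb_l(S_l-g_l)\le\eta^2\sum_lb_l^2$ for all finite sequences $\{b_l\}$.

I.i.d. errors with finite Fisher information are regular, and so are causal autoregressions driven by them that have summable $\beta(k)$; see Section V.

For integers $\alpha>\nu\ge0$, let $\mathcal S(\alpha,Q)$ be the class of zero-mean 1-periodic functions with $\int_0^1(f^{(\alpha)})^2\le Q$. Let $\phi_j$, $j\ge1$, be the nonconstant elements of the trigonometric basis, with frequencies $\kappa_j=2\pi\lceil j/2\rceil$. Pinsker's bound for the $\nu$th derivative is

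$$\rho_\nu(N)=\max\Big\{\sum_j\frac{\kappa_j^{2\nu}\theta_j^2}{1+N\theta_j^2}:\ \sum_j\kappa_j^{2\alpha}\theta_j^2\le Q\Big\}\sim C_{\alpha,\nu,Q}N^{-2(\alpha-\nu)/(2\alpha+1)}. \tag{10}$$

In model (2), there is an EP estimate, not depending on $\alpha$, $Q$, or $\nu$, whose $\nu$th derivative has maximal mean integrated squared error $(1+o(1))\rho_\nu(N)$ over $\mathcal S(\alpha,Q)$; see [7] and [8, Sec. 7.4].

*Theorem 3:* Let the noise be regular, with $\beta(k)=O(k^{-a})$ and $a>1$.

a) If a prefilter, even one that uses the law of the noise, satisfies $\Delta_n(f)+P(N<nI)\to0$ uniformly over some $\mathcal F(s,Q)$, then $I\le I_*$.

b) Let $\hat f$ be the above EP estimate applied to the output of i)–v) with $1/(a+1)<\delta<1/2$. Then, for all $Q>0$ and all integers $\alpha>\nu\ge0$,

$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal S(\alpha,Q)}E\min\Big\{\frac{\int_0^1(\hat f^{(\nu)}-f^{(\nu)})^2}{\rho_\nu(nI_*)},R\Big\}=1. \tag{11}$$

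For any other estimator, even one that uses the law of the noise, the corresponding quantity with $\liminf$ is at least 1.

*Proof of Theorem 1:* The assumptions imply $a>1$ and $\delta<1/2$. Constants may depend on the noise, $s$, $Q$, and $\delta$, but not on $f$. Call a quantity *small* if, for some fixed $c>0$, it is at most $n^{-c}$ in absolute value with probability tending to one uniformly in $f$. Multiplication by fixed powers of $\lambda$ and $m$ preserves smallness.

By (9), $3K\beta(w)$ is small. Thus, by Berbee's lemma, we may assume that the $3K$ runs are independent. Moving a constant from the noise to the signal changes neither $f^\circ$ nor (3) nor $I_*$. Hence, we may also assume that the sum of $\epsilon_0$ and an independent standard normal variable has median zero. This sum has a positive continuous density.

*Step 1: The pilot estimate.* Let $P_k^0$ be the value of $P_k$ for $f=0$. These variables are i.i.d. At each point, the empirical distribution function of a perturbed pilot run has variance $O(1/w)$, because $\beta(k)$ is summable. By Chebyshev's inequality, $\sqrt w$ times its median is bounded in probability.

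Therefore, $\sqrt wP_k^0$ is the sum of a tight variable and an independent standard normal one. Its median $\sqrt w\,c_n$ is bounded, and its density is bounded below on bounded sets, uniformly in $n$. By Hoeffding's inequality, outside an event of probability $O(De^{-c\lambda^2})$, the median of the $P_k^0$ over every dyadic interval of length $t\ge1/D$ is within $r_t$ of $c_n$. We work outside that event.

Let $f_B$ be the average of $f$ over $B$. Define step functions $h$ and $\omega$ by their values

$$h_B=f_B+c_n-\hat f_B,\qquad \omega_B=\operatorname{osc}(B).$$

The center of the confidence interval of $I\supset B$ is within $\operatorname{osc}(I)+r_t$ of $f_B+c_n$. In particular,

$$|h_B|\le\omega_B+3r_{1/D}. \tag{12}$$

Call $I$ *flat* if $\operatorname{osc}(I)\le r_t$. Dyadic subintervals of a flat interval are flat. If $B$ lies in a flat interval of length $t$, all confidence intervals up to that one contain $f_B+c_n$, and so $|h_B|\le4r_t$. If $B$ itself is not flat, then $|h_B|\le4\omega_B$ by (12).

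By (4) and $r_t^2\ge1/(nt)$, the nonflat intervals of length $t$ have total length at most $Cnt^{2s+1}$. Take a dyadic $t_1\asymp n^{-1/(2s+1)}$; it exceeds $1/D$ for large $n$. Classifying bins by the largest flat interval of length at most $t_1$ that contains them, we get

$$n\int h^4\le C\Big[nr_{t_1}^4+\sum_{t<t_1}n^2t^{2s+1}r_t^4+\frac nD\sum_B\omega_B^4\Big]\le C\lambda^6t_1^{2s-1}.$$

Here we used $r_t^2\le C\lambda^3/(nt)$ and, for the last term, (4) and $nD^{-2s}\le1$. Since

$$\frac\delta2<\frac{2s-1}{4s}<\frac{2s-1}{2s+1}$$

and $n\int\omega^2\le CnD^{-2s}$, it follows that

$$n\ell\int h^4\quad\text{and}\quad n\int\omega^2\quad\text{are small}. \tag{13}$$

Together with (12), this also gives

$$\sqrt L\max_B(|h_B|+\omega_B)\le C\lambda^{3/2}m^{-1/2}. \tag{14}$$

*Step 2: Learning.* By (6), $|U|$ and $|U'|$ are at most $\lambda$, and both functions are $2\lambda\sqrt\ell$-Lipschitz in the maximum norm. A residual in $B$ differs from $\epsilon_l-c_n+h_B$ by at most $\omega_B$. Let $\mu$, $v$, and $A$ be the mean of $U$, the variance of $U$, and the mean of $U'$ on a segment of the pure noise $\epsilon_l-c_n$.

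Replacing residuals by the pure noise changes the sample means of $U$, $U^2$, and $U'$ by at most $C\lambda^2\sqrt\ell\int(|h|+\omega)$. By (13) and Hölder's inequality, this is $(\ell/n)^{1/4}$ times a small quantity. For the pure noise, the covariance inequality shows that these sample means have variances $O(\lambda^5\ell/n)$. There are $O(\lambda^2)$ pairs $(g,\vartheta)$. Hence, simultaneously for all of them,

$$(n/\ell)^{1/4}\big(|\hat\mu-\mu|+|\hat v-v|+|\hat A-A|\big)\quad\text{is small}. \tag{15}$$

Every test function is, together with its gradient, a bounded pointwise limit of rational trigonometric polynomials in the same variables: cut it off, periodize, take Fejér means, and round the coefficients. By dominated convergence, these polynomials give the same supremum in (5).

Fix one of them, $g$, with $A^2(g)>Iv(g)$. It is used in iii) for all large $n$. Choose the phase so that, for the pure noise, the mean of the argument of the sine is within $O(1/\lambda)$ of $2\pi\mathbb Z$. That argument has variance $O(\lambda^{-2})$, so its cosine tends to one in probability. As $c_n\to0$, we obtain $A\to A(g)$. Since the sine is 1-Lipschitz, we also have $v\le v(g)+o(1)$.

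Finally, $N=n(1-o(1))\max\hat A^2/u^2$. Thus, (15) implies $P(N<nI)\to0$. Note also that $N\le n\lambda^3$.

*Step 3: The cell statistics.* From now on, condition on the pilot and learning stages, assuming that (13)–(15) hold. Then $N$ is fixed and the $T_k$ are independent. Put

$$b_B=\gamma h_B+u^{-1}\sqrt M(\mu-\hat\mu).$$

Recall that $u^{-1}\le\lambda^{1/2}$, and note that $M^2\le n/\ell$. By (14), (15), and the Lipschitz bound, $|b_B|\le1/\lambda$ and $|ET_k|\le1/\lambda$ for large $n$. For a cell $k$ in $B$, Taylor's formula gives

$$|ET_k-b_B|\le u^{-1}\sqrt M\Big[|A-\hat A|\sqrt\ell\,|h_B|+C\lambda\big(\sqrt\ell\,\omega_B+\ell h_B^2\big)\Big].$$

Since $KM\ell\le n$, summing the squares over all cells yields

$$\sum_B\sum_{k\in B}(ET_k-b_B)^2\le C\lambda^3\Big[n(A-\hat A)^2\Big(\int h^4\Big)^{1/2}+n\int\omega^2+n\ell\int h^4\Big]. \tag{16}$$

This is small by (13) and (15).

By (14) and (15), the variance of $U$ on any main segment differs from $\hat v$ by a small quantity. Its covariances with the other segments of the run add up, in absolute value, to at most $C\lambda^2\sum_{j\ge1}\beta(j\lceil\ell/\lambda\rceil)$, which is small. Hence $\operatorname{Var}T_k\le(1+5/\lambda)^{-1}$ and, for large $n$,

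$$E\bar T_k^2\le ET_k^2\le1-3/\lambda. \tag{17}$$

Let us bound the bias caused by clipping. Group the segments of a main run into consecutive chunks of $q=\lceil\sqrt M\rceil$ segments. Then $T_k-ET_k$ is a sum of at most $q$ centered chunk sums. Each is bounded by $4\lambda^{3/2}$, and by the preceding calculation their variances add up to at most one.

Apply Berbee's lemma to the odd chunks and, separately, to the even ones. The expected absolute change of the sums is at most $8\lambda^{3/2}q\beta(q\ell)$. By Bernstein's inequality, each sum of independent chunks exceeds $\lambda^4$ in absolute value with probability at most $2\exp(-c\lambda^{5/2})$. Since $q\asymp L^{1/4}$ and $q\ell\asymp L^{3/4}$,

$$|E\bar T_k-ET_k|\le E(|T_k|-\lambda^5)_+\le C\lambda^{3/2}L^{(1-3a)/4}.$$

As $a>1$, the squares of these bounds add up to at most $C\lambda^3KL^{-a}$, which is small by (9). Thus, the left side of (16) remains small with $\bar T_k$ in place of $T_k$.

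*Step 4: The output.* Squared Hellinger distance is subadditive over products. Therefore, (17) and Lemma 1 of Section III show that $\{Z_B\}$ is at a small total variation distance from independent variables $\mathcal N(\sqrt{m_0}\,b_B,1)$.

For such variables, the values of $F$ are independent and normal, with variance $D/N$ and means $f_B$ plus a common constant. Centering removes that constant, together with the average of the errors. The bracket in (8) restores this average and supplies independent Brownian bridges inside the bins. Hence $X$ follows (2) with $f$ replaced by the step function with values $f_B$. The total variation distance from (2) itself is at most $(N\int\omega^2)^{1/2}$, which is small by (13). ∎

## III. Gaussianizing Kernel

The central limit theorem is not accurate enough for Step 4, because the number of bins exceeds every power of $m$. Instead, we use (7) as an almost unbiased estimate of the required normal density, and show that it is almost nonnegative.

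Taking the positive part of a signed kernel is a device used in [15] for known noise distributions. The product $\prod(1+ity_k)$ goes back to McLeish [16], and a Poisson number of factors is a familiar way to estimate an exponential without bias [2].

A term is called *negligible* if it is $O(n^{-r})$ for every $r$, uniformly over the variables involved.

*Lemma 1:* Let $\bar T_1,\ldots,\bar T_m$ be independent, with $|\bar T_k|\le\lambda^5$ and $E\bar T_k^2\le1-3/\lambda$, and let $|b|\le1/2$. Generate $Z$ as in iv). Then the squared Hellinger distance between the law of $Z$ and $\mathcal N(\sqrt{m_0}\,b,1)$ is at most $C\lambda^8\sum_k(E\bar T_k-b)^2$ plus a negligible term.

*Proof:* For a real vector $y$, write $S=\sum y_k$ and $V=\sum y_k^2$. Call $y$ *tame* if $V\le1-1/\lambda$ and $\max|y_k|\le2\lambda^5m^{-1/2}$. The function $p_y$ integrates to one, and its Fourier transform is

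$$G_y(t)=e^{-t^2/2}\prod_k(1+ity_k).$$

By Cauchy's theorem, for every real $v$,

$$p_y(z)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{-itz}G_y(t)\,dx,\qquad t=x-iv. \tag{18}$$

*Tails.* We have $|1+ity_k|^2=1+2vy_k+(v^2+x^2)y_k^2$. Hence, for tame $y$,

$$|e^{-itz}G_y(t)|\le\exp\big\{-v(z-S)+v^2-x^2/(2\lambda)\big\}. \tag{19}$$

Taking $v=(z-S)/2$ gives

$$|p_y(z)|\le\lambda^{1/2}e^{-(z-S)^2/4}. \tag{20}$$

The same calculation applies in root mean square to two kinds of random vectors, with $S$ replaced by $ES$:

- vectors with independent coordinates and $EV\le1-1/\lambda$;
- the vector $y^{(J)}$ consisting of $J$ copies of $b/\sqrt{m_0}$, where $J$ is Poisson with mean $m_0$. Here $EV=b^2$, and we use $E(1+r)^J=e^{m_0r}$.

By Minkowski's inequality, in both cases

$$E\|p_y\|_1^2\le C\lambda. \tag{21}$$

*Positivity.* Let $y$ be tame and put $\sigma^2=1-V$. Expanding the logarithms, for complex $|t|\le2\lambda^4$ we obtain

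$$G_y(t)=\exp\{itS-\sigma^2t^2/2+H(t)\},\qquad |H(t)|\le C\lambda^{17}m^{-1/2}=o(1).$$

For $|z-S|\le\lambda$, take $v=(z-S)/\sigma^2$ in (18), so that $|v|\le\lambda^2$. On $|x|\le\lambda^4$, the integrand equals

$$\exp\{-(z-S)^2/(2\sigma^2)-\sigma^2x^2/2+H(t)\}.$$

By (19), the rest of the integral is $O(e^{-\lambda^6})$. On the other hand, the $\mathcal N(0,\sigma^2)$ density satisfies $\varphi_\sigma(z-S)\ge e^{-\lambda^3}$ for large $n$. Therefore,

$$p_y(z)=\varphi_\sigma(z-S)(1+o(1)),\qquad |z-S|\le\lambda. \tag{22}$$

By (20) and (22), the negative part of $p_y$ has negligible integral. Thus, the normalized $p_y^+$ is at a negligible $L_1$ distance from $p_y$.

*Stability.* Let $y'$ be another tame vector of the same length, and put $\tau=\lambda^4\sum|y_k-y_k'|$. If $\tau\le1$, then the sums of the two vectors differ by at most one, and $G_{y'}/G_y=1+O(\tau)$ for $|t|\le2\lambda^4$. Integration along the same line gives

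$$|p_{y'}(z)-p_y(z)|\le C(\tau+e^{-\lambda^5})\varphi_\sigma(z-S),\qquad |z-S|\le\lambda.$$

Together with (20) and (22), this yields

$$\int\Big(\sqrt{p_{y'}^+}-\sqrt{p_y^+}\Big)^2\le C\tau^2+\text{a negligible term}. \tag{23}$$

For $\tau>1$, (23) is trivial.

*Averaging.* The probability that $J>m$ is at most $\exp(-cm/\lambda^2)$, which is negligible. Given $J=j\le m$, the vector $y=(\bar T_k/\sqrt{m_0})_{k\le j}$ has $EV\le1-2/\lambda$. By Hoeffding's inequality, it is tame except with probability at most $\exp(-cm/\lambda^{22})$.

By (21) and the Cauchy–Schwarz inequality, the exceptional event contributes negligibly to $Ep_y$ in $L_1$. Hence, the conditional density of $Z$ is at a negligible $L_1$ distance from $Ep_y$. Since (7) is affine in each of the independent coordinates, $Ep_y=p_{Ey}$.

Both $Ey$ and $y^{(j)}$ are tame, and for this pair $\tau^2\le2\lambda^8\sum_k(E\bar T_k-b)^2$. Apply (23) and average over $j\le m$, using joint convexity of squared Hellinger distance. It remains to note that

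$$EG_{y^{(J)}}(t)=e^{-t^2/2}E\big(1+itb/\sqrt{m_0}\big)^J=e^{-t^2/2+it\sqrt{m_0}\,b}.$$

Thus, the Poisson mixture of the $p_{y^{(j)}}$ is exactly the required normal density. By (21), the terms with $j>m$ contribute negligibly to it. ∎

## IV. Codebook Family of Noises

This section is devoted to Theorem 2. The idea is that a prefilter which transmits fine details of the signal must also transmit fine details of the noise. We let the noise occasionally play a word from a large codebook. The prefilter cannot see that this has happened, but an observer who knows the codebook recognizes the word in the output. This is a random coding argument, and a related principle underlies undetectable watermarks [5].

Fix $\delta$ with $1-1/(2s)<\delta<1/(a+1)$. Let $n$, $D\asymp n^{1-\delta}$, and $d\asymp\lambda^2$ be powers of two. Divide $[0,1]$ into $D$ equal bins, and group them into $D/d$ *stretches* of $d$ consecutive bins.

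Let $\psi_k(x)$ equal $\sqrt{2D}\sin(2\pi Dx)$ on the $k$th bin and zero elsewhere. These functions have zero mean and are orthonormal, and the vectors $(n^{-1/2}\psi_k(l/n))_{l\le n}$ are orthonormal as well. Set $Z_k=\sqrt N\int\psi_k\,dX$, where the integral is defined by parts. For $f=0$, the vector $Z$ is within distance $\Delta_n(0)$ of the standard normal law.

*Lemma 2:* Suppose that a prefilter succeeds for the noise $\epsilon'+\sigma\zeta$, where $\sigma>0$, $\epsilon'$ is stationary, and $\zeta$ is an independent standard white Gaussian sequence. Let $\eta>0$. For all sufficiently large $n$, one can modify $\zeta$, in a stationary way and using independent randomness, into a sequence $\tilde\zeta$ such that:

1. its mixing coefficients are at most $\eta k^{-a}$, and $P(\tilde\zeta_0\ne\zeta_0)\le\eta$;
2. for the noise $\epsilon'+\sigma\tilde\zeta$ and $f=0$, the total variation distance between $Z$ and the standard normal law is at least $3/4$.

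*Proof:* First, we show that the output is correlated with the original noise. Let $c$ be the constant in the definition of success, and put

$$\kappa=\sigma\sqrt c,\qquad \mu=\lambda D^{-1/2},\qquad \xi_k=n^{-1/2}\sum_l\psi_k(l/n)\zeta_l.$$

Take an independent standard normal vector $\theta\in\mathbb R^D$ and the random signal $f=\sigma\mu n^{-1/2}\sum_k\theta_k\psi_k$. We have $\|f'\|_2=2\pi D\|f\|_2$. Splitting the integral (3) at $|x-y|=1/D$ bounds it by $CD^{2s}\|f\|_2^2=O_P(\lambda^2D^{2s}/n)$. Hence $f\in\mathcal F(s,Q)$ with probability tending to one.

In model (2), $Z$ is $\sigma\mu\sqrt{N/n}\,\theta$ plus a standard normal vector. Since $\mu D=\lambda\sqrt D$, success implies that $\langle\theta,Z\rangle\ge\frac34\kappa\mu D$ with probability tending to one.

Adding this signal to the data is the same as replacing $\xi$ by $\xi'=\xi+\mu\theta$. The laws of $\xi'$ and $\xi$ are at total variation distance $O(\mu^2\sqrt D)=o(1)$. Thus, the law of $(\xi',Z)$ under the random signal is within $o(1)$ of the law of $(\xi,Z)$ under $f=0$. In particular, $|Z|=O_P(\sqrt D)$.

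Write $\theta=\mu\xi'/(1+\mu^2)+\theta'$. The vector $\theta'$ is centered normal with covariance at most the identity. It is independent of the data, and so of $Z$. Hence $\langle\theta',Z\rangle=O_P(\sqrt D)=o_P(\mu D)$. We conclude that, under $f=0$,

$$P\big(\langle\xi,Z\rangle\ge\kappa D/2\big)\to1. \tag{24}$$

From now on, $f=0$. Call a stretch *good* if the sum of $\xi_kZ_k$ over its bins is at least $\kappa d/4$. With probability tending to one, the restrictions of $\xi$ and $Z$ to every stretch have squared norms at most $2d$, so no stretch contributes more than $2d$. By (24), at least a fraction $\kappa/8$ of the stretches are then good, again with probability tending to one.

Now we construct $\tilde\zeta$. Put $L=2dn/D$, which is twice the number of observations in a stretch. A *codebook* is a list of $n^4$ words in $\mathbb R^L$. Declare each integer a *start* independently with probability $p=\lambda/n$, and attach to each start an independent uniformly chosen word. Beginning at each start, overwrite $\zeta$ by that word until the word ends or the next start occurs.

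For a fixed codebook, $\tilde\zeta$ is stationary and $P(\tilde\zeta_0\ne\zeta_0)\le pL$. Its mixing coefficients vanish for $k\ge L$. For $k<L$, they are at most $2pL$: resampling all starts and their words at times $\le0$ makes the future independent of the past and changes the future with probability at most $2pL$. Since $pL^{1+a}\to0$, property 1 follows.

Choose the entries of the codebook to be i.i.d. standard normal. With probability $1-O(n^{-2})$, the starts in $(-L,n]$ select different words. Conditionally on any such starts and selections, $\tilde\zeta_1,\ldots,\tilde\zeta_n$ are i.i.d. standard normal. Thus, after averaging over the codebook and up to $o(1)$ in total variation, the noise and the output have their original joint law and are independent of the starts. In particular, at least a fraction $\kappa/8$ of the stretches are good when $\xi$ is computed from $\tilde\zeta$.

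For each good stretch, consider the $L/2$ time points ending at its first observation. Together, these sets contain at least $\kappa n/8$ points, so one of the points is a start with probability at least $1-e^{-\kappa\lambda/8}-o(1)$. The probability that two starts in $(-L,n]$ are within distance $L$ is $O(nLp^2)=o(1)$. Hence, with probability tending to one, some good stretch is covered by a single word.

It follows that $Z$ belongs, with probability tending to one, to the following set $\mathcal E$, which is determined by the codebook. A vector belongs to $\mathcal E$ if, for some stretch and some piece of a word of length $L/2$, its restriction to the stretch has inner product at least $\kappa d/4$ with the $d$ coefficients $\xi_k$ computed from that piece.

There are at most $n^6$ such choices. The inner product of two independent standard normal vectors in $\mathbb R^d$ exceeds $\kappa d/4$ with probability at most $e^{-c'd}$, where $c'=c'(\kappa)>0$. Therefore, a standard normal vector independent of the codebook belongs to $\mathcal E$ with probability at most $n^6e^{-c'd}\to0$. The difference between the two probabilities of $\mathcal E$, averaged over codebooks, tends to one. Some codebook thus has property 2. ∎

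*Proof of Theorem 2:* Suppose that a prefilter succeeds for all stationary noises with $\beta(k)\le k^{-a}$. Let $\zeta^{(1)},\zeta^{(2)},\ldots$ be independent standard white Gaussian sequences. We modify them one at a time and put

$$\epsilon^{(j)}=\sum_{i\le j}2^{-i}\tilde\zeta^{(i)}+\sum_{i>j}2^{-i}\zeta^{(i)}.$$

Let $n_0=1$. At stage $j$, apply Lemma 2 to the component $2^{-j}\zeta^{(j)}$ of $\epsilon^{(j-1)}$, with $\eta=2^{-j-2}/n_{j-1}$ and a sample size $n_j>n_{j-1}$. Mixing coefficients are subadditive over independent sequences. Hence every $\epsilon^{(j)}$ has $\beta(k)\le k^{-a}$, and the induction continues.

By the Borel–Cantelli lemma, only finitely many components are modified at any given time. Thus, $\epsilon^{(\infty)}=\sum_i2^{-i}\tilde\zeta^{(i)}$ is well defined and stationary, and it also has $\beta(k)\le k^{-a}$. It coincides with $\epsilon^{(j)}$ at times $1,\ldots,n_j$ with probability at least $3/4$. By property 2, this noise has $\Delta_{n_j}(0)\ge1/2$ for all $j$, which is a contradiction. ∎

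## V. Optimality and Recovery of the Derivative

Let the noise be regular. For a test function $g$, we have $A(g)=\sum_jES_jg$, and only finitely many terms are nonzero. Hence

$$A(g)=\lim_n n^{-1}\operatorname{Cov}\Big(\sum_{l=1}^nS_l,\sum_{l=1}^ng_l\Big). \tag{25}$$

For $g$ as in the second regularity property, (25) gives $|A(g)-v(g)|\le\eta\sqrt{v(g)}$, and so $\sqrt{v(g)}\le\sqrt{I_*}+\eta$.

Put $\phi_0=1$. The covariances of $\{g_l\}$ are summable, so $\operatorname{Var}\sum_l\phi_j(l/n)g_l=n(v(g)+o(1))$ uniformly in $0\le j\le\sqrt n$. Using the second regularity property again and letting $\eta\to0$, we obtain

$$E\Big(\sum_{l=1}^n\phi_j(l/n)S_l\Big)^2\le n(I_*+o(1)),\qquad 0\le j\le\sqrt n. \tag{26}$$

The case $j=0$, together with (25) and the Cauchy–Schwarz inequality, shows that

$$I_*=\lim_nn^{-1}E\Big(\sum_{l=1}^nS_l\Big)^2<\infty.$$

As an example, consider a causal autoregression $\sum_{j=0}^rb_j\epsilon_{l-j}=e_l$, $b_0=1$, with summable $\beta(k)$. Let the i.i.d. innovations have a density $p$ with finite Fisher information $I_e$. Integration by parts gives $S_0=-\sum_jb_j(p'/p)(e_j)$. Approximating $p'/p$ in mean square by smooth compactly supported functions verifies regularity, and $I_*=I_e(\sum_jb_j)^2$.

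The case $r=0$ is that of i.i.d. errors. If their Fisher information is infinite, then $I_*=\infty$ by Huber's characterization of Fisher information as $\sup_g(Eg')^2/Eg^2$ over compactly supported continuously differentiable $g$ [12].

*Proof of Theorem 3:* Let the coefficient $\theta$ of $\phi_j$ in $f$ have a smooth compactly supported prior density $\pi$ with Fisher information $I_\pi$, and let it be independent of the other coefficients. For a bounded smooth estimate $\tilde\theta$ with bounded gradient, integration by parts in $\theta$ and the definition of the score give

$$E\Big\{(\tilde\theta-\theta)\Big[\sum_l\phi_j(l/n)S_l+\frac{\pi'(\theta)}{\pi(\theta)}\Big]\Big\}=1.$$

By mean square approximation, this identity holds for all bounded estimates. By conditioning on the data, it holds for randomized ones as well. The two terms in the bracket are independent and centered. Thus, (26) yields the van Trees inequality

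$$E(\tilde\theta-\theta)^2\ge\big[n(I_*+o(1))+I_\pi\big]^{-1},\qquad 1\le j\le\sqrt n. \tag{27}$$

a) Take $f=\theta\phi_1$ with a prior supported on $|\theta|\le R/\sqrt n$ and $I_\pi=Cn/R^2$. These signals belong to $\mathcal F(s,Q)$ for large $n$. Estimate $\theta$ by $\int\phi_1\,dX$ clipped to the same interval. The assumption on the prefilter implies $nE(\tilde\theta-\theta)^2\le1/I+o(1)$. By (27), $I\le I_*+C/R^2$, and $R$ is arbitrary.

b) Choose $s<1$ with $\delta<1-1/(2s)$. Then (9) holds, and $\mathcal S(\alpha,Q)$ lies in some $\mathcal F(s,Q')$. The loss in (11) is bounded. By Theorem 1 and the property of the EP estimate stated after (10), its expectation is at most $\rho_\nu(nI)/\rho_\nu(nI_*)+o(1)$ for every $0<I<I_*$. Letting $I\uparrow I_*$ proves the upper bound.

For the lower bound, we follow the method of [1]. Put $N=nI_*$. The maximum in (10) is attained at

$$\bar\theta_j^2=N^{-1}\big((\Omega/\kappa_j)^{\alpha-\nu}-1\big)_+,\qquad \Omega\asymp N^{1/(2\alpha+1)}.$$

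Fix a small $\eta>0$ and keep only the indices with $\eta\Omega\le\kappa_j<\Omega$. The discarded indices contribute $O(\eta)\rho_\nu(N)$ to (10).

Let the retained coefficients of $f$ be $(1-\eta)\bar\theta_jU_j$, and let the others be zero. Here the $U_j$ are i.i.d. with unit second moment and a smooth compactly supported density whose Fisher information is at most $1+\eta$. Since $\kappa_j^{2\alpha}\bar\theta_j^2=O(1/\Omega)$, Chebyshev's inequality shows that $f\in\mathcal S(\alpha,Q)$ with probability tending to one.

Clipping the estimated coefficients to the range of this prior can only decrease the loss. After clipping, the integrated squared error is at most $C_\eta\rho_\nu(N)$, because $\bar\theta_j^2\le C_\eta/N$ for the retained indices. For $R\ge C_\eta$, the truncation in (11) is therefore inactive, and signals outside the class contribute $o(1)$. By (27), the Bayes risk is at least

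$$\sum_{\eta\Omega\le\kappa_j<\Omega}\frac{\kappa_j^{2\nu}}{N(1+o(1))+(1+\eta)(1-\eta)^{-2}\bar\theta_j^{-2}}\ge\big(1-O(\eta)-o(1)\big)\rho_\nu(N).$$

Letting $n\to\infty$, then $R\to\infty$, and then $\eta\to0$ completes the proof. ∎
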